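# Minibatch Flows Through Differentiable EM Collapse Each Gaussian onto the Vertices of a Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiating the Expectation-Maximisation (EM) algorithm turns the Mixture Wasserstein distance $\mathrm{MW}_2$ into a loss on point clouds. On large clouds this loss is evaluated on random minibatches, and we ask where the resulting flow ends. For $K$ well-separated components in $\mathbb R^d$ with simple covariance spectra, matched in a fixed way to the target, we prove that the cloud converges to at most $3^dK$ distinct points, however many particles it has. From almost every sample of a bounded elliptical source, exactly $2^dK$ points remain: each Gaussian is replaced by the vertices of a box aligned with its principal axes. This holds for every large batch size, even when each batch omits a single particle, whereas the full-batch flow preserves the shape of the clusters. We also prove a singularity result for overlapping components, and show that using two independent batches prevents the collapse.

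## 1 Introduction

The Mixture Wasserstein distance [DD20] compares Gaussian Mixture Models (GMMs) through a small discrete transport problem. Boïté, Tanguy, Delon, Desolneux and Flamary [BTD+25] compose it with a differentiable EM algorithm, and move a point cloud by gradient descent until its fitted GMM matches a target. Their Section 4.4 introduces a stochastic version, in which EM only sees $b$ of the $n$ particles at each step. Its trajectories are reported to resemble the deterministic ones. The authors mention that minibatches cause a bias, but do not analyse it.

**Why ask where the stochastic flow ends?** Matching a GMM imposes $O(Kd^2)$ equations on $nd$ coordinates, so the full-batch loss has a very large set of minimisers. An arbitrarily small bias can choose among them. A bound on the size of the bias therefore says nothing about the final cloud.

Minibatch Wasserstein losses are known to have wrong minimisers [BDD+17, SEKS21], although in the experiments of [FZF+20] the flow fits the target almost perfectly once batches are large. The closest works concern $K=1$, where $\mathrm{MW}_2^2$ is the Fréchet distance used to evaluate generative models. Its estimator is biased [BSAG18], with a leading term of order $1/b$ whose coefficient depends on the sampled law [CF20]. Discrete laws can have zero Fréchet distance to a Gaussian [BWC+26], and training on the batch-wise distance is observed to degrade generators [YGJ+26]. To our knowledge, the law selected by the bias has not been identified, even for $K=1$. The mechanism below recalls the slow drift of stochastic gradient descent along a manifold of minimisers [LWA22]. That drift vanishes with the step size, while ours is present in the gradient flow itself.

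**Objectives.** We determine the limit of the stochastic flow for separated components. It does not approach the full-batch limit as $b$ grows. A particle with principal coordinates $(y_j)$, in a component with eigenvalues $(\lambda_j)$, typically ends near $(\sqrt{\lambda_j-\varepsilon}\,\operatorname{sign}y_j)_j$, where $\varepsilon$ is the covariance regularisation of EM. Particles which go to the same vertex merge exactly in the limit.

**Paper outline.** Section 2 defines the flow and expands its energy in the batch size. Section 3 states the main result and studies the quartic potential behind it. Section 4 treats overlapping components and the two-batch remedy. The longer proofs are in Appendix A.

## 2 The Stochastic EM–$\mathrm{MW}_2^2$ Flow

### 2.1 Reminders and Notation

As recommended in [BTD+25], we use EM with fixed uniform weights, and we regularise covariances by a fixed $\varepsilon>0$. For $\theta=(m_k,\Sigma_k)_{k\le K}$, let $g_k$ be the density of $\mathcal N(m_k,\Sigma_k)$. Set $\mu(\theta)=\frac1K\sum_kg_k$ and $\gamma_k(\theta,\cdot)=g_k/\sum_lg_l$.

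Given a compactly supported probability measure $\rho$, the EM step $F(\theta,\rho)$ returns for each $k$ the mean of $\gamma_k\rho/\int\gamma_k\,d\rho$, and its covariance plus $\varepsilon I$. We write $\theta_T(\rho)$ for the output of $T\ge1$ steps from a fixed $\theta_0$.

The target $\nu=\mu(\theta^\star)$ has pairwise distinct components. Since weights are uniform,

$$\mathrm{MW}_2^2(\mu(\theta),\nu)=\min_{\sigma\in\mathfrak S_K}L_\sigma(\theta),\qquad L_\sigma(\theta)=\frac1K\sum_k|m_k-m^\star_{\sigma(k)}|^2+d_{\mathrm{BW}}^2(\Sigma_k,\Sigma^\star_{\sigma(k)}),\tag{1}$$

where $d_{\mathrm{BW}}$ is the Bures–Wasserstein distance. We put $L=L_{\mathrm{id}}$.

Let $\rho_X$ be the empirical measure of a cloud $X=(x_1,\dots,x_n)$, and $\rho_B$ that of a uniformly random subset $B$ of $b$ particles. The expected minibatch energies are

$$\mathcal E_b(X)=\mathbb E\,\mathrm{MW}_2^2\big(\mu(\theta_T(\rho_B)),\nu\big),\qquad \mathcal L_b(X)=\mathbb E\,L(\theta_T(\rho_B)).\tag{2}$$

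The first recomputes the matching of components on every batch. The second keeps it fixed, and is real-analytic.

Gradients and adjoints refer to the inner product $\frac1n\sum_iZ_i\cdot Z_i'$ on clouds, so that $\nabla_i=n\,\partial_{x_i}$. The *flow* of $\mathcal L_b$ is $\dot X=-\nabla\mathcal L_b(X)$.

The energy $\mathcal E_b$ is a minimum of finitely many analytic functions. By $\nabla\mathcal E_b$ we mean any convex combination of the gradients of those attaining the minimum. This defines its flows and its stationary clouds. Along a flow, at almost every time, all functions attaining the minimum have the same derivative as $\mathcal E_b$. Hence $\frac d{dt}\mathcal E_b=-\|\dot X\|^2$, and limit points of bounded flows are stationary.

The minimum of $L$ is non-degenerate. In an eigenbasis of each $\Sigma_k^\star$, with eigenvalues $\lambda_{kj}$, the Bures–Wasserstein metric [BJL19] gives $L(\theta^\star+h)=Q(h)+O(|h|^3)$, where

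$$Q\big((\mu_k,H_k)_k\big)=\frac1K\sum_k\Big(|\mu_k|^2+\frac12\sum_{j,l}\frac{(H_k)_{jl}^2}{\lambda_{kj}+\lambda_{kl}}\Big).\tag{3}$$

### 2.2 Expansion in the Batch Size

Expanding the value of the bias is classical (see [CF20]). To follow individual particles, we also need its derivatives, uniformly in $n$.

Let $\Omega$ be a finite disjoint union of closed balls, and let $p=3^d+1$. We view measures as elements of the dual $\mathcal H$ of an $L^2$-Sobolev space on $\Omega$ of order greater than $d/2+p+1$. Then $x\mapsto\delta_x$ is $C^p$, and the set $\mathcal P(\Omega)$ of probability measures is convex and compact in $\mathcal H$. The map $\theta_T$ is smooth near $\mathcal P(\Omega)$, so its derivatives are bounded on it.

For a function $f$ of clouds in $\Omega^n$, set

$$\|f\|_*=\sup_X\Big(|f|+n\max_{1\le|\alpha|\le p}|\partial^\alpha f|+\|\nabla^2f\|_{\mathrm{op}}\Big).$$

The chain rule gives $\|fg\|_*\le C\|f\|_*\|g\|_*$ and $\|\int\psi(\rho_X,x)\,d\rho_X(x)\|_*\le C\|\psi\|_{C^p}$, with $C$ independent of $n$. Finally, define

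$$\kappa=\frac{n-b}{b(n-1)},\qquad \mathcal R_\phi(X)=\frac12\int D^2\phi(\rho_X)[\delta_x-\rho_X]^2\,d\rho_X(x).\tag{4}$$

**Lemma 2.1.** Let $\phi$ be smooth near $\mathcal P(\Omega)$ and let $r>0$. For all large $b$ and all $n\ge b$,

$$\big\|\mathbb E\phi(\rho_B)-\phi(\rho_X)-\kappa\mathcal R_\phi(X)\big\|_*\le C\kappa/\sqrt b,\qquad \mathbb P\big(|\rho_B-\rho_X|_{\mathcal H}>r\big)\le C\kappa/b,$$

with $C$ independent of $n$, $b$ and $X$. The second bound also holds conditionally on $i\in B$.

The proof is in Appendix A.1. The second bound compares the two energies. If the identity is the only optimal matching for all probability measures within distance $r$ of $\rho_X$, then

$$|\mathcal E_b-\mathcal L_b|+\max_i|\nabla_i\mathcal E_b-\nabla_i\mathcal L_b|\le C\kappa/b\quad\text{at }X.\tag{5}$$

## 3 Collapse for Separated Components

### 3.1 Main Result

We consider clouds made of $K$ clusters of $n/K$ particles, and write $k(i)$ for the cluster of particle $i$. The *local coordinates* $y_i$ of a particle in cluster $k$ are those of $x_i-m_k^\star$ in an eigenbasis of $\Sigma_k^\star$.

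We fix $d,K,T,\varepsilon$ and the target covariances. In local coordinates, we also fix $\theta_0$ and source laws $\pi_1,\dots,\pi_K$. The target means may vary, and we let $\Delta=\min_{k\ne l}|m_k^\star-m_l^\star|$, with $\Delta=\infty$ if $K=1$.

**Assumption 1.** Each $\Sigma_k^\star$ has $d$ distinct eigenvalues, all greater than $\varepsilon$. Each $\pi_k$ has compact support and invertible covariance.

A cloud is a *$\delta_0$-sample* if each cluster $k$ lies in the support of $\pi_k$ and has empirical law within $\mathrm W_2$-distance $\delta_0$ of $\pi_k$. Independent samples have this property with probability tending to one as $n\to\infty$.

We call $\pi_k$ *elliptical* if it is an affine image of an orthogonally invariant law with bounded density, such as a truncated Gaussian. Set

$$v_{kj}=\lambda_{kj}-\varepsilon,\qquad \mathsf q_k(y)=(\sqrt{v_{kj}}\operatorname{sign}y_j)_{j\le d}.$$

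The $2^d$ points $(\pm\sqrt{v_{kj}})_j$ are the *vertices* of component $k$. Lemma 3.4 below defines an invertible affine map $A_k$, which describes how the full-batch flow moves cluster $k$.

**Theorem 3.1.** Under Assumption 1, for every $\delta>0$ there exist $\delta_0,\Delta_0>0$ such that each target with $\Delta\ge\Delta_0$ admits $b_0$ with the following properties. Let $b_0\le b<n$, and let $X(0)$ be a $\delta_0$-sample.

1. The flow of $\mathcal L_b$ converges, and its limit $X^\infty$ has at most $3^dK$ distinct points.

2. If the $\pi_k$ are elliptical, then
$$\frac1n\sum_i\big|y_i^\infty-\mathsf q_{k(i)}\big(A_{k(i)}y_i(0)\big)\big|^2\le\delta.\tag{6}$$
Moreover, outside a Lebesgue-null set of initial clouds, $X^\infty$ is a non-degenerate local minimiser with exactly $2^dK$ distinct points, one within $\delta$ of each vertex.

3. If $K=1$ or $b\ge(1-\frac1{2K})n$, the flows of $\mathcal E_b$ and $\mathcal L_b$ coincide. In all cases, flows of $\mathcal E_b$ are bounded, and each of their limit points is covered by $3^dK$ balls of radius $\delta$. For elliptical $\pi_k$, these limit points satisfy (6).

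The proof is in Appendix A.3. It shows that the GMM is fitted on a time scale of order $1$, while the collapse happens on the scale $1/(K\kappa)\approx b/(K(1-b/n))$. Runs shorter than this look like the deterministic flow.

The eventual distortion is large. For $K=1$, the squared $\mathrm W_2$ distance from $\nu$ to the uniform law on its vertices is $\sum_j(\lambda_j+v_j-2\sqrt{2\lambda_jv_j/\pi})$. This is about $0.40\operatorname{Tr}\Sigma^\star$ for small $\varepsilon$.

The conclusion passes to the algorithm which draws one independent batch $B_t$ per step.

**Corollary 3.2.** In part 2, take an initial cloud outside the null set, and iterate $X_{t+1}=X_t-\eta_t\nabla_XL(\theta_T(\rho_{B_t}))$. If $\sum\eta_t=\infty$ and $\sum\eta_t^2$ is small enough, then $X_t\to X^\infty$ with probability at least $1-\delta$.

### 3.2 The Quartic Potential

Let $\hat\theta(\rho)$ collect the mean and the regularised covariance of each cluster. This is the limit of $\theta_T(\rho)$ as $\Delta\to\infty$. Dropping the index $k$, define

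$$U(y)=\tfrac12(u-v)^\top\Gamma(u-v),\qquad u_j=y_j^2,\qquad \Gamma_{jl}=\frac1{\lambda_j+\lambda_l}.\tag{7}$$

We write $z=\Gamma(u-v)$, so that $\partial_jU=2y_jz_j$.

**Proposition 3.3.** Under Assumption 1:

(a) There are quadratic polynomials $P_k$ such that, whenever $\hat\theta(\rho_X)=\theta^\star$ and $y$ belongs to cluster $k$,
$$\tfrac12D^2(L\circ\hat\theta)(\rho_X)[\delta_y-\rho_X]^2=K\big(U_k(y)+P_k(y)\big).$$

(b) $U(y)\ge c|y-\mathsf q(y)|^2$ for some $c>0$. The Hessian of $U$ is positive definite at the vertices, and has a negative eigenvalue at every other critical point.

(c) If $V-U$ is a polynomial of degree at most $2$, then $\dim\mathbb R[y]/(\partial_1V,\dots,\partial_dV)=3^d$. In particular, $V$ has at most $3^d$ critical points.

*Proof.* (a) The $k$-th block of $D\hat\theta(\rho_X)[\delta_y-\rho_X]$ is $K(y,\,yy^\top-\operatorname{diag}v)$, and the other blocks vanish. By (3), the left-hand side equals
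$$K\Big(|y|^2+\tfrac12\sum_{j,l}\Gamma_{jl}(y_jy_l-v_j\mathbb 1_{j=l})^2\Big).$$
This has no cubic term, and has the same quartic part as $KU$.

(b) The Cauchy matrix $\Gamma$ is positive definite, because $w^\top\Gamma w=\int_0^\infty(\sum_jw_je^{-\lambda_jt})^2dt$ and the $\lambda_j$ are distinct. The lower bound follows from $|u_j-v_j|\ge\sqrt{v_j}\,\big||y_j|-\sqrt{v_j}\big|$.

The Hessian is $2\operatorname{diag}z+4(y_j\Gamma_{jl}y_l)_{jl}$, which is positive definite at a vertex. At any other critical point, $u\cdot z=0$, so $0<2U=-v\cdot z$ and some $z_j$ is negative. Then $y_j=0$ and $\partial_j^2U=2z_j<0$.

(c) The leading forms of the $\partial_jV$ are the cubics $2y_j(\Gamma u)_j$. At a common complex zero with support $S$, we have $\Gamma_{SS}u_S=0$, so $S$ is empty. There is thus no solution at infinity, and Bézout's theorem gives the dimension. ∎

The assumption on the spectrum matters: with repeated eigenvalues, $U$ vanishes on a product of spheres.

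### 3.3 The Fast and Slow Limit Flows

We work in one cluster, with mean $\bar y$ and covariance $S$. Let $\Sigma=S+\varepsilon I$ and $M=\Sigma^{-1/2}(\Sigma^{1/2}\Sigma^\star\Sigma^{1/2})^{1/2}\Sigma^{-1/2}$. The gradient of $d_{\mathrm{BW}}^2(\cdot,\Sigma^\star)$ at $\Sigma$ is $I-M$ [BJL19], so the flow of $L\circ\hat\theta$ is

$$\dot y=-2\bar y-2(I-M)(y-\bar y).\tag{8}$$

**Lemma 3.4.** Started from $\pi_k$, the flow (8) acts by affine maps $A_{k,t}$, which converge to an invertible affine map $A_k$. The image of $\pi_k$ under $A_k$ has mean $0$ and covariance $\operatorname{diag}v$.

*Proof.* The velocity is affine, and $\bar y$ decays exponentially. Operator monotonicity of the square root gives $M\succeq\sqrt{\min_j\lambda_j}\,\Sigma^{-1/2}$. If $Se=\lambda e$ with $|e|=1$ and $\lambda\le\min_jv_j$, it follows that $e^\top\dot Se=4\lambda(e^\top Me-1)\ge0$. Hence $S\succeq cI$ at all times.

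The quantity $d_{\mathrm{BW}}^2(\Sigma,\Sigma^\star)=\operatorname{Tr}((I-M)\Sigma(I-M))$ has derivative $-4\operatorname{Tr}((I-M)S(I-M))$. It therefore decays exponentially, and so does $I-M$. A linear equation with integrable coefficients has an invertible limiting flow map. ∎

On the slow scale, the cloud descends $U$ while its mean and covariance stay fixed. For a bounded random vector $Y$, let $\Pi_Y$ be the $L^2$-projection onto $\{\mu+HY:\mu\in\mathbb R^d,\ H=H^\top\}$. The slow flow is

$$Y'=-(I-\Pi_Y)\nabla U(Y).\tag{9}$$

**Proposition 3.5.** Let $\pi_k$ be elliptical, and let $Y_0$ follow its image under $A_k$. Then (9) has a global solution, bounded on bounded time intervals, such that $\mathsf q(Y_s)=\mathsf q(Y_0)$ and

$$\mathbb E\,U(Y_s)\le\frac1{8s}\sum_jv_j\,\mathbb E\log\frac{v_j}{Y_{0,j}^2}<\infty .$$

*Proof.* Solve in $L^\infty$ the system
$$Y_j'=-2Y_j(z_j-\alpha_j),\qquad \alpha_j=\mathbb E[u_jz_j]/\mathbb Eu_j.$$
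It preserves signs and the moments $\mathbb Eu_j=v_j$, and $(\mathbb EU)'=-4\sum_j\mathbb E[u_j(z_j-\alpha_j)^2]\le0$. Thus $\alpha$ is bounded. Since $z_j\ge-(\Gamma v)_j$, the solution grows at most exponentially and is global.

The law of $Y_0$ is elliptical, centred and has diagonal covariance. It is therefore invariant under sign changes of the coordinates, and so is the law of $Y_s$. By this symmetry and the choice of $\alpha$, the velocity is orthogonal to all affine functions of $Y$. It differs from $-\nabla U(Y)$ by $2\operatorname{diag}(\alpha)Y$, so (9) holds.

The squares obey the Lotka–Volterra system $u_j'=-4u_j(z_j-\alpha_j)$, for which we use the classical logarithmic Lyapunov function [HS98]. As $\mathbb Ez=0$,
$$\frac d{ds}\sum_jv_j\,\mathbb E\log\frac{v_j}{u_j}=-4\sum_jv_j\alpha_j=-4\,\mathbb E[u\cdot z]=-8\,\mathbb EU.$$
The differentiated sum is non-negative by Jensen's inequality. It is finite at $s=0$ because $Y_0$ has a bounded density. Integrating, and using that $\mathbb EU$ is non-increasing, gives the bound. ∎

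## 4 Overlapping Components and a Two-Batch Remedy

### 4.1 Stationary Clouds Are Singular

Without separation, the potential involves the derivative of EM and is no longer polynomial. It still excludes laws with a density. Assumption 1 is not needed here.

**Theorem 4.1.** Let $\theta_0$ have pairwise distinct components. Consider a sequence of stationary clouds of $\mathcal E_b$ in a fixed ball, with $n>b\to\infty$. Suppose their empirical measures converge weakly to $\rho$, with $\mu(\theta_T(\rho))=\nu$. Assume that either $T=1$, or $\theta_0$ is a fixed point of $F(\cdot,\rho)$ at which $J=\partial_\theta F$ has spectral radius less than $1$. Then the support of $\rho$ is Lebesgue-null, and it is finite if $d=1$.

*Proof.* Relabel the target so that $\theta_T(\rho)=\theta^\star$, and let $\phi=L\circ\theta_T$. By Lemma 2.1 and (5), every particle satisfies $\nabla_i\phi(\rho_X)+\kappa\nabla_i\mathcal R_\phi=o(\kappa)$.

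Divide this equation by the norm of $(\nabla L(\theta_T(\rho_X)),\kappa)$, and extract a limit $(a,a_0)\ne0$ of the normalised pair. Every point of the support of $\rho$ is a limit of particles. It is therefore a critical point of the real-analytic function
$$V(x)=a\cdot\psi(x)+a_0\Big(Q(\psi(x))+\frac12\int D^3\phi(\rho)[\delta_x,\delta_y-\rho,\delta_y-\rho]\,d\rho(y)\Big),$$
where $\psi(x)=D\theta_T(\rho)[\delta_x-\rho]$. It remains to show that $V$, extended analytically to $\mathbb R^d$, is not constant.

In both cases of the statement, $\psi=(I+J+\dots+J^{T-1})\psi_1$, and this matrix is invertible. With $(m_k,\Sigma_k)_k=F(\theta_0,\rho)$, the $k$-th block of $\psi_1(x)$ is
$$\frac{\gamma_k(\theta_0,x)}{\int\gamma_k\,d\rho}\Big(x-m_k,\ (x-m_k)(x-m_k)^\top-\Sigma_k+\varepsilon I\Big).$$

Suppose $a_0=0$. Then $V=\sum_k\gamma_kf_k$ for polynomials $f_k$ which are not all constant. If $V\equiv c$, then $\sum_k(f_k-c)g_k\equiv0$. This is impossible, since distinct Gaussian densities are linearly independent over the polynomials.

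Suppose $a_0>0$. By the chain rule, the integral in $V$ is a linear combination of functions $f(x)\,\partial_\theta^\alpha\gamma_k(\theta_0,x)$ with $f$ a polynomial of degree at most $2$. Choose a half-line on which no $\log(g_k/g_l)$, $k\neq l$, is constant. Along it, one responsibility tends to $1$, while the others and all $\theta$-derivatives decay exponentially. Hence $Q(\psi(x))\ge c|x|^4$ far along this half-line, and the other terms of $V$ are $O(|x|^2)$. ∎

### 4.2 Two Independent Batches

The collapse arises because one batch determines both the loss gradient and the Jacobian of EM. The double-sampling device of [Bai95] separates the two. With independent batches $B$ and $B'$, the mean flow becomes
$$\dot X=-\mathbb E\big[D_X\theta_T(\rho_B)\big]^*\,\mathbb E\big[\nabla L(\theta_T(\rho_{B'}))\big].$$
For $b=n$, this is the deterministic flow.

**Proposition 4.2.** In the setting of Theorem 3.1, now with $b_0\le b\le n$, this flow converges and $\max_i|y_i^\infty-A_{k(i)}y_i(0)|\le\delta$.

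The proof is in Appendix A.4.

### Conclusion and Outlook

For separated components, the stochastic EM–$\mathrm{MW}_2^2$ flow first fits the target and then quantises every cluster. Larger batches only delay the second phase, while a second independent batch removes it. Our thresholds $\Delta_0$ and $b_0$ are not explicit, and our sources are bounded. For overlapping components we only prove that limits of stationary clouds are singular. Whether they are finitely supported for generic targets when $d\ge2$ remains open.

## A Supplementary Material: Postponed Proofs

### A.1 Proof of Lemma 2.1

Set $\rho=\rho_X$, $\xi_i=\frac nb\mathbb 1_{i\in B}-1$, $\zeta=\rho_B-\rho=\frac1n\sum_i\xi_i\delta_{x_i}$ and $\omega=\kappa/\sqrt b$. We have
$$\kappa\le1/b,\qquad \mathbb P(i\notin B)\le b\kappa,\qquad \mathbb E\xi_i^2\le n\kappa,\qquad |\xi_i|\le n/b.$$

**Moments.** For $w_1,\dots,w_n\in\mathcal H$, let $\zeta_w=\frac1n\sum\xi_iw_i$ and $\|w\|^2=\frac1n\sum|w_i|^2$. The covariance of $\zeta_w$ is $\kappa$ times the empirical covariance of the $w_i$. This gives the first of the bounds

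$$\mathbb E|\zeta_w|^2\le\kappa\|w\|^2,\qquad \mathbb E|\zeta|^2|\zeta_w|^2\le C(\kappa/b)\|w\|^2.\tag{10}$$

For the second, we may centre both families, since $\sum\xi_i=0$. The tensor $\mathbb E\,\xi_i\xi_j\xi_k\xi_l$ is invariant under relabelling of the particles. It is thus a linear combination of the indicators that the indices are constant on the blocks of a partition of the four slots. Partitions with a singleton vanish against centred families. What remains is $c_1$ times the sum of the three pairings, plus $c_2\mathbb 1_{i=j=k=l}$.

Testing against $e_1-e_2$ and $e_3-e_4$ gives
$$0\le4c_1=\mathbb E(\xi_1-\xi_2)^2(\xi_3-\xi_4)^2\le Cn^2\kappa^2,\qquad 12c_1+2c_2=\mathbb E(\xi_1-\xi_2)^4=2n^3\kappa/b^2.$$
Hence $\mathbb E|\zeta|^2|\zeta_w|^2\le C(\kappa^2+\kappa/b^2)\|w\|^2$, which proves (10). In particular, $\mathbb E|\zeta|^4\le C\kappa/b$ and $\mathbb E|\zeta|^3\le C\omega$.

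**Conditioning.** Given $\xi_i$, the rest of the batch is a uniform sample of the other particles. Therefore $\mathbb E[\,|\zeta|\mid\xi_i]\le C/\sqrt b$.

If $i\notin B$, replace a uniformly chosen element of $B$ by $i$, and otherwise leave $B$ unchanged. The new batch has the law of $B$ given $i\in B$. Its fluctuation $\zeta^i$ satisfies $|\zeta^i-\zeta|\le(C/b)\mathbb 1_{i\notin B}$. Markov's inequality for $|\zeta|^4$ now gives both probability bounds.

**Remainder.** The function to estimate is $\mathbb E\,G(\rho,\zeta)$, where
$$G(\rho,\zeta)=\frac12\int_0^1(1-t)^2D^3\phi(\rho+t\zeta)[\zeta]^3\,dt,\qquad |\partial_\rho^l\partial_\zeta^qG|\le C|\zeta|^{(3-q)_+}.$$
Its value is $O(\omega)$. A partial derivative of order between $1$ and $p$ is a sum of boundedly many terms
$$n^{-l-q}\,\mathbb E\big[\xi_{i_1}\cdots\xi_{i_q}\,\partial_\rho^l\partial_\zeta^qG\big],\qquad l+q\ge1,$$
evaluated on bounded deterministic vectors. Each term is $O(\omega/n)$:

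- For $q=0$, use $\mathbb E|\zeta|^3\le C\omega$.
- For $q=1$, put $f=\partial_\rho^l\partial_\zeta G$. Then $\mathbb E[\xi_if(\zeta)]=\mathbb E[f(\zeta^i)-f(\zeta)]$, whose norm is at most $\frac Cb\,\mathbb E[\mathbb 1_{i\notin B}(|\zeta|+\frac1b)]\le C\omega$.
- For $q=2$, use $\mathbb E[\xi_i^2|\zeta|]\le Cn\omega$.
- For $q\ge3$, use $\mathbb E|\xi_i|^q\le n\kappa(n/b)^{q-2}$.

Finally, differentiate twice along $X+tZ$ with $\|Z\|=1$. The terms containing $\ddot\rho$ or $\ddot\zeta$ are $O(\omega)$, by the cases $q=0$ and $q=1$. The others are bounded by $C\,\mathbb E[|\zeta|^3+|\zeta|^2|\dot\zeta|+|\zeta||\dot\zeta|^2]$. Here $\dot\zeta=\zeta_w$ with $\|w\|\le C$, so (10) and the Cauchy–Schwarz inequality give $O(\omega)$. ∎

### A.2 Counting Distinct Particles

The next lemma turns an approximate potential into an exact count. The idea of combining Kergin interpolation with Bézout's theorem is borrowed from [GS24].

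**Lemma A.1.** Let $\Omega$ be a closed ball and $V$ a polynomial. Consider a sequence of smooth symmetric functions $f$ on $\Omega^p$ such that $\partial_{y_1}f\to\nabla V(y_1)$ in $C^{p-1}$. If each $f$ has a critical point with pairwise distinct entries, then $p\le\dim\mathbb R[y]/(\partial_1V,\dots,\partial_dV)$.

*Proof.* Let $(y_1,\dots,y_p)$ be the critical point, and write $\partial_{y_1}f=\nabla V(y_1)+w$. By symmetry, for each $i$,
$$\nabla V(y_i)+\frac1{(p-1)!}\sum w(y_{j_1},\dots,y_{j_p})=0,$$
where the sum is over injective tuples with $j_1=i$.

By inclusion–exclusion, the indicator of injectivity is a fixed linear combination of the indicators that the tuple is constant on the blocks of a partition. In each resulting sum, the slots in the block of $1$ contain $y_i$, and the other blocks range freely over $y_1,\dots,y_p$. Such a sum is the value at $y_i$ of a function which does not depend on $i$. Thus all the $y_i$ are zeros of a single vector field $W$, and $W\to\nabla V$ in $C^{p-1}$.

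Kergin interpolation at $\mathbf y\in\Omega^p$ is a linear projector $\mathcal K_{\mathbf y}$ from $C^{p-1}(\Omega)$ onto the space $\mathbb R_{<p}[y]$ of polynomials of degree less than $p$. It preserves values at the $y_i$, and $\mathcal K_{\mathbf y}g$ is jointly continuous in $(\mathbf y,g)$, including where points coincide [MM80].

The polynomials vanishing at $p$ distinct points form a subspace $E$ of codimension $p$ in $\mathbb R_{<p}[y]$. Extract limits $\mathbf y_\infty$ and $E_\infty$. For any polynomial vector field $P$, we have $\mathcal K_{\mathbf y}(P\cdot W)\in E$, hence $\mathcal K_{\mathbf y_\infty}(P\cdot\nabla V)\in E_\infty$. So $\mathcal K_{\mathbf y_\infty}$ induces a linear surjection from $\mathbb R[y]/(\partial_1V,\dots,\partial_dV)$ onto $\mathbb R_{<p}[y]/E_\infty$, which has dimension $p$. ∎

### A.3 Proof of Theorem 3.1

Let $R_0$ bound $|A_{k,t}y|$ for all $k$, all $t$ and all $y$ in the support of $\pi_k$. Let $\Omega$ be the union of the balls of radius $R\ge R_0+2$ around the target means, where $R$ is chosen in Step 3. In local coordinates, $\Omega$ does not depend on these means. We restrict $\|\cdot\|_*$ to clouds with $n/K$ particles in each ball.

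We argue along a sequence of instances with $\Delta\to\infty$ and $\delta_0\to0$. We let $b\to\infty$ so fast that the errors in Lemma 2.1 and (5), whose constants depend on the target, are $o(\kappa)$. If the theorem were false, there would be such a sequence of counterexamples. All $o(1)$ terms are uniform in time and in the particle index.

**Step 1: the energy.** Let $\theta$ range in a compact set in local coordinates. On ball $k$, the ratio $g_l/g_k$ and each of its derivatives are $O(e^{-c|m_k^\star-m_l^\star|^2})$ for $l\ne k$. This absorbs the polynomial factors in the moments.

Consequently, on measures giving mass at least $1/(2K)$ to each ball, $F(\theta,\rho)-\hat\theta(\rho)\to0$ with all derivatives. By composition, the same holds for $\theta_T-\hat\theta$. On these measures, $L(\theta_T)$ is bounded while $L_\sigma(\theta_T)\to\infty$ for $\sigma\ne\mathrm{id}$, so (5) applies. If $b\ge(1-\frac1{2K})n$, every batch gives such a measure, and $\mathcal E_b=\mathcal L_b$ on our clouds.

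Set
$$\beta=K\kappa,\qquad h=\theta_T(\rho_X)-\theta^\star,\qquad \hat h=\hat\theta(\rho_X)-\theta^\star,\qquad \mathcal U(X)=\frac1n\sum_iU_{k(i)}(y_i),$$
and regard $L$ as a function of $h$. We have $\|h-\hat h\|_*=o(1)$ and $\|\mathcal R_{L\circ\theta_T}-\mathcal R_{L\circ\hat\theta}\|_*=o(1)$.

On each ball, the integrand of $\mathcal R_{L\circ\hat\theta}$ is a polynomial of degree at most $4$ whose coefficients are smooth in $\hat h$. Its value at $\hat h=0$ is given by Proposition 3.3(a), and the cluster average of $P_k$ is a polynomial in $\hat h$. Taylor's formula in $\hat h$ gives $\mathcal R_{L\circ\hat\theta}=K(\mathcal U+c_0+\hat h\cdot N)$. Here $c_0$ is a constant, and $N(X)$ is a vector of particle averages of polynomials of the same kind. By Lemma 2.1,

$$\beta^{-1}\mathcal L_b=\beta^{-1}L(h)+\mathcal U+c_0+h\cdot N+e,\qquad\|e\|_*=o(1).\tag{11}$$

Let primes denote derivatives in the slow time $s=\beta t$. By (5) and (11), the flows of both energies satisfy

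$$X'=-\nabla\mathcal U-Dh^*a-DN^*h+o(1),\qquad a=\beta^{-1}\nabla L(h)+N.\tag{12}$$

**Step 2: the fast phase.** In the original time, the velocity is that of (8) up to $o(1)$. The latter is Lipschitz for the maximum norm, uniformly in $n$. The cloud $(A_{k(i),t}y_i(0))_i$ also solves (8) up to $o(1)$, because the initial empirical moments converge.

By Grönwall's lemma, $y_i(t)=A_{k(i),t}y_i(0)+o(1)$ on bounded time intervals. This remains true up to a time $t_1$ tending to infinity slowly enough. At that time, $y_i=A_{k(i)}y_i(0)+o(1)$ and $h=o(1)$.

**Step 3: confinement.** Fix a small $h_0>0$, and let $U_0=\max_k\sup_{|y|\le R_0}U_k(y)$. After $t_1$, stop the flow as soon as $\max_i|y_i|=R$, or $|h|=h_0$, or $\mathcal U=U_0+1$. In this step, $c$ and $C$ do not depend on $R$.

Before stopping, $L(h)\asymp|h|^2\asymp|\nabla L(h)|^2$, and all cluster moments of order at most $4$ are bounded by $C$. The operator $D\hat h^*$ sends $(\mu_k,H_k)_k$ to the affine fields $K(\mu_k+2H_k(y-\bar y_k))$. Cluster covariances are bounded below, so $Dh\,Dh^*\succeq cI$.

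The fields $\nabla\mathcal U$ and $DN^*h$ are cubic with bounded coefficients, so their images under $D\hat h$ only involve moments of order at most $4$. Applying $Dh$ to (12) therefore gives
$$\big|h'+\beta^{-1}Dh\,Dh^*\nabla L\big|\le C,\qquad\text{hence}\qquad L'\le-cL/\beta+C\sqrt L.$$
After a further slow time $\tau$, it follows that $|h|\le o(1)\,e^{-c\tau/\beta}+C\beta$. Thus $|h|\le C\beta$ once $\tau\ge c^{-1}\beta\log(1/\beta)$. By (12), each particle moves by $o(1)$ during this short interval. We take its end as the new origin $s=0$.

For $s\ge0$ we now have $|a|\le C$ and

$$X'=-\nabla\mathcal U-D\hat h^*a+o(1),\qquad \mathcal U(X_{s_2})\le\mathcal U(X_{s_1})+o(1)\quad(0\le s_1\le s_2).\tag{13}$$

The inequality follows from (5), (11) and the decay of the energy, since $\beta^{-1}L(h)+h\cdot N=O(\beta)$. Neither $h$ nor $\mathcal U$ can therefore stop the flow.

Finally, $y\cdot\nabla U=2u^\top\Gamma(u-v)$, so (13) gives $y_i\cdot y_i'\le-c|y_i|^4+C(1+|y_i|^2)$. Choose $R$ so that this is negative for $|y_i|\ge R-1$. Then all particles stay within radius $R-1$, and the flow is never stopped.

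**Step 4: at most $3^d$ points per cluster.** A bounded gradient trajectory of a real-analytic function converges [Łoj84]. Let $X^\infty$ be the limit of the flow of $\mathcal L_b$. Freeze $a=a(X^\infty)$, and define
$$\Lambda(Y)=\mathcal U(Y)+a\cdot h(Y)+h(X^\infty)\cdot N(Y)+e(Y).$$
By (11), $\nabla\Lambda(X^\infty)=0$. Moreover, $\Lambda$ is symmetric within each cluster, and $\|\Lambda-\mathcal U-a\cdot\hat h\|_*=o(1)$.

Suppose that, along a subsequence, cluster $k$ has $p=3^d+1$ distinct points. Let $f$ be $n\Lambda$ as a function of these $p$ particles, the others being fixed. Extract a limit of the bounded vector $a$. By the formula for $D\hat h^*$, we have $\partial_{y_1}f\to\nabla V(y_1)$ in $C^{p-1}$, where $V-U_k$ has degree at most $2$. Lemma A.1 then contradicts Proposition 3.3(c). This proves part 1.

A limit point of a flow of $\mathcal E_b$ is stationary and has $|a|\le C$. Along a subsequence, its particles in cluster $k$ thus satisfy $\nabla V(y_i)=o(1)$ for such a polynomial $V$. They lie within $o(1)$ of its at most $3^d$ critical points. This is the covering claim of part 3.

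**Step 5: following the slow flow.** From now on the $\pi_k$ are elliptical. Let $\mathsf P=D\hat h^*(D\hat h\,D\hat h^*)^{-1}$. The projector $\Pi=\mathsf P\,D\hat h$ acts in each cluster as the projector in (9). By (13),
$$X'=-(I-\Pi)\nabla\mathcal U+\mathsf P\hat h'+o(1).$$
Both $\mathsf P$ and $\mathsf P'$ are bounded as maps into the maximum norm, and $\hat h=o(1)$. Integration by parts gives

$$X_{s_2}-X_{s_1}=-\int_{s_1}^{s_2}(I-\Pi)\nabla\mathcal U\,ds+o(1)(1+s_2-s_1).\tag{14}$$

Couple a uniformly chosen particle $i$ of cluster $k$ with the vector $Y_0$ of Proposition 3.5, so that $\mathbb E|A_ky_i^{\rm init}-Y_0|^2=o(1)$. Here $y_i^{\rm init}$ is the position at $t=0$. As $\mathsf q_k$ is almost surely continuous at $Y_0$, we also have $\mathsf q_k(A_ky_i^{\rm init})=\mathsf q_k(Y_0)$ with probability $1-o(1)$. Call $\mathsf q_k(A_ky_i^{\rm init})$ the *predicted vertex* of particle $i$.

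The right-hand side of (9) is $L^2$-Lipschitz on uniformly bounded random vectors with covariance bounded below. Indeed, the coefficients of the projection solve a uniformly invertible linear system whose entries are moments. By (14) and Grönwall's lemma, the chosen particle is within $o(1)$ of $Y_S$ in $L^2$, at any fixed slow time $S$.

Proposition 3.5 and (13) then give $\mathcal U(X_s)\le C/S+o(1)$ for all $s\ge S$, with $C$ independent of $S$. By Proposition 3.3(b), the mean squared distance to the predicted vertices at time $S$ is also at most $C/S+o(1)$.

It remains to show that few particles change vertex later. On $\Omega$ we have $|\nabla U|^2\le CU$, so $\max_i|(\Pi\nabla\mathcal U)_i|\le CS^{-1/2}+o(1)$ for $s\ge S$. By (14), on every unit time interval after $S$, each particle follows $y'=-\nabla U_k(y)$ up to an error $CS^{-1/2}+o(1)$.

Fix $r>0$ such that the balls of radius $2r$ around the vertices lie in open orthants, and such that $U_k$ is strongly convex on them. The time-one map of $-\nabla U_k$ sends each ball of radius $r$ into a strictly smaller concentric ball. For large $S$, a particle within $r$ of its predicted vertex at time $S$ therefore stays within $2r$ of it forever.

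The other particles form a fraction at most $C/S+o(1)$ of the cloud. By Proposition 3.3(b), the mean squared distance to the predicted vertices is thus at most $C/S+o(1)$ for all $s\ge S$. Since $S$ is arbitrary, the left-hand side of (6) is $o(1)$ at every limit point, for both energies. This proves (6) and completes part 3.

**Step 6: exactly $2^d$ points per cluster.** We return to $\mathcal L_b$. By Step 5, $\|\nabla\mathcal U(X^\infty)\|=o(1)$. Stationarity in (12) and $Dh\,Dh^*\succeq cI$ give $a=o(1)$. Hence $\|\Lambda-\mathcal U\|_*=o(1)$, and every particle lies within $o(1)$ of one of the finitely many critical points of its potential $U_k$. Differentiating (11) twice at $X^\infty$ gives

$$\beta^{-1}\nabla^2\mathcal L_b[Z]^2=\nabla^2\Lambda[Z]^2+\beta^{-1}\nabla^2L[Dh\,Z]^2+2\,(Dh\,Z)\cdot(DN\,Z).\tag{15}$$

Suppose that some particle is near a critical point other than a vertex. By Proposition 3.3(b), there is a direction $Z^0$ moving only this particle, with $\|Z^0\|=1$ and $\nabla^2\mathcal U[Z^0]^2\le-c$. Since $|Dh\,Z^0|\le C/\sqrt n$, the projection $Z$ of $Z^0$ onto $\ker Dh$ satisfies $\|Z-Z^0\|=o(1)$. Then (15) is negative, so the Hessian at $X^\infty$ has a negative eigenvalue.

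This only happens for a null set of initial clouds. Indeed, for a $C^1$ map with everywhere invertible differential, almost no orbit converges to a fixed point whose differential has an eigenvalue of modulus greater than $1$ [LPP+19]. We apply this to the time-one map of the flow, which is globally defined because $\mathcal L_b\ge0$.

Otherwise, every particle is within $o(1)$ of a vertex. Then $\nabla^2\Lambda\succeq cI$ on the convex product of the balls of radius $r$ around these vertices. Exchanging two particles near the same vertex gives another critical point of $\Lambda$ in this product. By strict convexity, the two particles coincide.

Each vertex is predicted for a fraction $2^{-d}+o(1)$ of its cluster, so each is occupied by Step 5. Finally, (15) is at least
$$c\|Z\|^2+c\beta^{-1}|Dh\,Z|^2-C|Dh\,Z|\,\|Z\|,$$
which is positive for $Z\ne0$ and small $\beta$. This proves part 2. ∎

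**Remark A.2.** In [BTD+25], the target is subsampled as well. Suppose that the target parameter is independent of $B$, takes finitely many values in a fixed compact set in local coordinates, and tends to $\theta^\star$ in probability. Averaging replaces $L$ by an analytic function which converges to it with all derivatives, and which has a non-degenerate minimum at $\theta^\star+o(1)$. Measuring $h$ from this minimum, and subtracting the minimal value, leaves (11) unchanged. Parts 1 and 2 therefore hold in this setting too.

### A.4 Proofs of Corollary 3.2 and Proposition 4.2

**Proof of Corollary 3.2.** Stop the iterates when they leave $\Omega^n$, and write
$$X_{t+1}=X_t-\eta_t\nabla\mathcal L_b(X_t)-(M_{t+1}-M_t),\qquad M_0=0.$$
The martingale $M$ converges almost surely, and Doob's inequality gives $\mathbb E\sup_t\|M_t\|^2\le C\sum\eta_t^2$. With probability at least $1-\delta$, the error $e_t=M_t-M_\infty$ is therefore uniformly as small as we wish, and it tends to zero.

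The sequence $\tilde X_t=X_t+e_t$ is an Euler scheme for the flow, with velocity error $O(\|e_t\|)$. By Grönwall's lemma, it enters a small ball around $X^\infty$ without being stopped. On this ball $\mathcal L_b$ is strongly convex, so
$$\|\tilde X_{t+1}-X^\infty\|\le(1-c\eta_t)\|\tilde X_t-X^\infty\|+C\eta_t\|e_t\|.$$
The sequence stays in the ball, and converges to $X^\infty$ because $\sum\eta_t=\infty$. ∎

**Proof of Proposition 4.2.** We use the conventions of Appendix A.3. Let $w(X)=\mathbb E\nabla L(\theta_T(\rho_{B'}))$. By Lemma 2.1 and Step 1, the maps $\mathbb E\,\theta_T(\rho_B)$ and $w$ are $o(1)$-close in $\|\cdot\|_*$ to $\hat\theta(\rho_X)$ and $\nabla L(\hat\theta(\rho_X))$ respectively. Step 2 thus applies, and $w=o(1)$ at time $t_1$.

Let $H=\nabla^2L(\theta^\star)$. As long as each particle stays within a small fixed distance $r$ of $A_{k(i)}y_i(0)$,
$$\dot w=-\big(H\,D\hat h\,D\hat h^*+O(r)+o(1)\big)w.$$
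Since $D\hat h\,D\hat h^*\succeq cI$, the quantity $w^\top H^{-1}w$ decays exponentially. Each particle has speed at most $C|w|$, so its path after $t_1$ has length $o(1)$. The flow therefore stays in this neighbourhood and converges, with $y_i^\infty=A_{k(i)}y_i(0)+o(1)$. ∎
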